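# Sparse Recovery: The Cost of Minimizing Effective Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\tau_2$-model replaces the $\ell_0$ norm in sparse recovery by the effective sparsity $\tau_2(x)=\|x\|_1^2/\|x\|_2^2$, a member of the Rényi family $\tau_q$. This paper determines how accurately these models can be solved in a given amount of time. If the optimal value is $\alpha\ge s$, then $O(n^s)$ linear programs produce a feasible point whose value is within a factor $O((\alpha/s)^{1/(q-1)})$ of $\alpha$. Under the randomized Exponential Time Hypothesis, we prove that this trade-off is optimal for every $1<q<\infty$, up to constants in the factor and in the exponent of the running time.

For $q=2$ we also treat exactly sparse signals and few measurements. Even if a $k$-sparse solution exists, no polynomial-time algorithm can guarantee effective sparsity $o(k^2)$. For $m\times n$ matrices, the threshold for approximating the optimal value in polynomial time has the exact order $\sqrt{m/\log(en/m)}$. All lower bounds come from one algebraic construction, and the PCP theorem is not used.

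## 1 Introduction

Compressive sensing seeks a sparse solution of an underdetermined system $Ax=b$, where $A\in\mathbb R^{m\times n}$, $m<n$ and $b\neq0$. Minimizing the number $\|x\|_0$ of nonzero entries is NP-hard, and this number is unstable under small perturbations. Lopes [18] proposed the *effective sparsity*
$$
\tau_q(x)=\left(\frac{\|x\|_1}{\|x\|_q}\right)^{q'},\qquad q'=\frac q{q-1},
$$
as a stable substitute. It equals $k$ when $x$ has $k$ nonzero entries of equal magnitude. For $1<q<\infty$ it leads to two optimal values,
$$
\bar\alpha_q=\inf\{\tau_q(x):Ax=b\},\qquad
\alpha_q^*=\min\{\tau_q(v):Av=0,\ v\ne0\}. \tag{1}
$$
We call the first problem the **$\tau_q$-model**; see [26].

The case $q=2$ has the same solutions as $\ell_1/\ell_2$ minimization [19, 24, 25]. Jia, Prater-Bennette, Shen and Tripp [14] put it forward as a computationally efficient alternative to the $\ell_0$ model. They solve it by Dinkelbach's procedure and prove that bounded iterates converge to a stationary point. They also identify the role of $\alpha_2^*$. It is the point beyond which the Dinkelbach function equals $-\infty$, it satisfies $\bar\alpha_2\le\alpha_2^*$, and a lower bound on it is the hypothesis of their existence theorem. This leaves open how close an efficient algorithm can come to the values in (1).

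Tao, Zhang and Zhao [21] proved that exact minimization is strongly NP-hard. Bhattiprolu, Guruswami, Lee and Ren [4] proved inapproximability for the sparsest vector in a real subspace and raised the corresponding question for norm ratios. The closest earlier result is due to Bhattiprolu [3], who excludes almost polynomial approximation factors for $\alpha_2^*$ unless NP has randomized quasipolynomial-time algorithms. On the algorithmic side, maximizing $\|v\|_\infty/\|v\|_1$ by linear programming [8, 20] gives a vector whose $\tau_2$ is at most the square of the optimum. The same loss confines the known certificates for $\ell_1$ recovery to sparsity about $\sqrt m$ [7, 15]. Evidence that this square-root bottleneck is unavoidable has come from average-case conjectures and restricted classes of algorithms [9, 23]. We are not aware of earlier matching upper and lower bounds for (1).

This paper gives such bounds under a worst-case assumption, the randomized Exponential Time Hypothesis (ETH).

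First, for every $q$, the best value that can be guaranteed in time $n^{\Theta(s)}$, when the optimum is $\alpha\ge s$, has order
$$
\alpha\,(\alpha/s)^{1/(q-1)}
$$
(Proposition 1 and Theorem 1). For $q=2$ this is $\alpha^2/s$. It has the same form as the trade-off predicted in [9] for certifying random matrices. The proof also shows that exhaustive search is essentially optimal for the null space property, whose exact verification was shown to be hard in [22]. This remains true if one only has to distinguish failure at a constant sparsity from success at sparsity $n^\delta$ (Corollary 1).

Second, for $q=2$ the quadratic loss persists when there is an exactly $k$-sparse solution and only $k^2\log n+O(1)$ measurements (Theorem 2). As a result, every constant multiple of $\sqrt{m/\log(en/m)}$ is asymptotically attainable as an approximation factor in polynomial time, and nothing of smaller order is (Theorem 3). Every factor $n^{o(1)}$ is excluded as well. Our hypothesis is stronger than that of [3], and in return the bounds are sharp.

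The reduction combines two familiar devices. One is the pairwise consistency of shares of a symmetric matrix, due to Blom [5]. The other is the encoding of constraints by linear equations between indicator vectors [1]. The use of a complete constraint graph is suggested by [10], and the counting in Section 3.3 resembles the expander argument of [2]. The main new steps are Lemma 2, an agreement property for all small sets of columns, and Proposition 3, which turns it into an $\ell_2$ estimate with no logarithmic loss.

Section 2 gives the algorithm and states the hypothesis. Section 3 constructs a sensing matrix from a graph. Section 4 proves the trade-off for all $q$, Section 5 treats the $\tau_2$-model with few measurements, and Section 6 concludes.

## 2 Enumeration and the Exponential Time Hypothesis

We write $[K]=\{1,\dots,K\}$, and $\sigma_j(x)$ is the sum of the $j$ largest absolute values of the entries of $x$. Inputs are rational, and $N$ denotes their bit length. Randomized algorithms have bounded error. The letter $C$ denotes absolute constants, and constants in $O_r(\cdot)$ may depend on $r$.

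We begin with the upper bound. It combines the linear programs of [8, 20] with the enumeration of small supports used in [9, 16].

**Proposition 1.** *For each $1<q<\infty$ there is a constant $C_q$ with the following property. For every fixed integer $s\ge1$ and every consistent system $Ax=b$, one can find, with $O_s(n^s)$ linear programs, a solution $x$ such that*
$$
\tau_q(x)\le C_q\,\bar\alpha_q\max\{1,\bar\alpha_q/s\}^{1/(q-1)}. \tag{2}
$$
*The same holds for nonzero vectors of $\ker A$, with $\alpha_q^*$ in place of $\bar\alpha_q$.*

*Proof.* Let $\mathcal V$ be a nonzero subspace, and let $v^*$ minimize $\tau_q$ on it, with $\|v^*\|_1=1$ and $\tau_q(v^*)=\alpha$. Consider all $s$-sparse vectors $u$ with entries in $(2s)^{-1}\mathbb Z$ and $\|u\|_{q'}\le1$. There are $O_s(n^s)$ of them. For each one, maximize $\langle u,v\rangle$ over $v\in\mathcal V$ with $\|v\|_1\le1$. Keep the vector $v$ that gives the largest value.

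Let $H$ be the $\ell_q$ norm of the $s$ largest entries of $v^*$. Take a norming functional of these entries and round it toward zero to the grid. The rounding error has $\ell_{q'}$ norm at most $1/2$, so the resulting $u$ satisfies $\langle u,v^*\rangle\ge H/2$. Hence $\|v\|_q\ge H/2$ and $\tau_q(v)\le(2/H)^{q'}$.

The other entries of $v^*$ have magnitude at most $Hs^{-1/q}$. Therefore
$$
\alpha^{1-q}=\|v^*\|_q^q\le H^q+(Hs^{-1/q})^{q-1}.
$$
One of the two terms is at least $\alpha^{1-q}/2$. In either case,
$$
H^{-q'}\le2^{q'/(q-1)}\,\alpha\max\{1,\alpha/s\}^{1/(q-1)}.
$$
Taking $\mathcal V=\ker A$ proves the second assertion.

For the first, take $\mathcal V=\{v:Av\in\mathbb Rb\}$, so that $\alpha\le\bar\alpha_q$. If $Av\ne0$, rescale $v$. If $Av=0$, take any solution $x_0$ and return $x_0+tv$ with $t=3n\|x_0\|_1/\|v\|_1$. Since $\|x_0/t\|_1\le\|v\|_q/3$, this increases the $\ell_1/\ell_q$ ratio by a factor of at most $2$. $\square$

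The randomized ETH asserts that, for some $c>0$, no randomized algorithm decides 3-SAT with $t$ variables in time $O(2^{ct})$. We use only the following standard consequence [6].

> **(H)** There is $\gamma>0$ such that, for every sufficiently large fixed $r$, no randomized algorithm decides in time $O_r(\nu^{\gamma r})$ whether a graph with $\nu$ vertices has a clique of size $r$.

To recall the argument, the sparsification lemma [13] gives a lower bound $2^{c't}$ for 3-coloring graphs with $t$ vertices. Split the vertices into $r$ nearly equal groups, create a vertex for each proper coloring of a group, and join compatible colorings of different groups. The new graph has $O_r(3^{t/r})$ vertices, and its $r$-cliques correspond to the proper 3-colorings.

## 3 The Clique Problem Can Be Viewed as a Sparse Recovery Problem

In this section we turn a graph into a matrix $B$ whose kernel contains a sparse vector whenever the graph has an $r$-clique. We then prepare the tools for the case in which there is no clique.

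### 3.1 The Sensing Matrix

Fix $r\ge12$ and a simple graph with $\nu$ vertices and at least one edge. We always assume that $\nu$ is sufficiently large in terms of the fixed parameters. Choose a prime $p$ with $\nu^{1/r}\le p\le4\nu^{1/r}$, and put
$$
\mathbb F=\mathbb F_p,\quad d=2r,\quad h=\binom r2,\quad
\rho=\left\lfloor\frac{p^{1/(6d)}}{256hd}\right\rfloor,\quad K=256hd\rho .
$$
Then $K^{6d}\le p$, and $\rho$ and $K$ grow like a positive power of $\nu$.

Identify the vertices with distinct vectors of $\{0\}^r\times\mathbb F^r\subset\mathbb F^d$, and let $E$ be the set of ordered pairs of adjacent vertices. Give each $i\in[K]$ a *type* $(t_i,t_i')$ with $1\le t_i<t_i'\le r$, using every type $K/h$ times. Draw $g_1,\dots,g_K$ independently and uniformly from $\mathbb F^d$, and set
$$
P_i=[\,g_i,\ e_{t_i},\ e_{t_i'}\,]\in\mathbb F^{d\times3},
$$
where $e_t$ is the $t$th standard basis vector.

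The columns of $B$ are indexed by the set of *labels*
$$
\Omega=\{(i,U): i\in[K],\ U=[\,u,w,w'\,],\ u\in\mathbb F^d,\ (w,w')\in E\}.
$$
We call $i$ the *block* of $(i,U)$. The rows are indexed by *cells* $(i,j,Q)$, where $i<j$ and $Q\in\mathbb F^{3\times3}$. The real matrix $B$ is defined by
$$
(Bx)_{(i,j,Q)}=\sum_{U:\ U^\top P_j=Q}x_{(i,U)}-\sum_{V:\ P_i^\top V=Q}x_{(j,V)},\qquad x\in\mathbb R^\Omega .
$$
A cell *contains* the labels that occur in its two sums.

The matrix has at most $p^{10}$ rows and $n=Kp^d|E|=O_r(\nu^4p)$ columns. In particular its kernel is nonzero. Since $r\ge12$, it can be written down in time $O_r(\nu^5)$. The same bound holds for the matrices derived from it below.

For a label $\lambda$ in block $j$ and an index $i\ne j$, exactly one cell on the pair $\{i,j\}$ contains $\lambda$. We denote it by $c(\lambda,i)$. Labels $(i,U)$ and $(j,V)$ in different blocks are *neighbors* if they lie in a common cell, that is, if
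$$
U^\top P_j=P_i^\top V. \tag{3}
$$
We write $\mathcal N(\mu)$ for the set of neighbors of $\mu$. For two labels in the same block,
$$
c((j,V),i)=c((j,V'),i)\quad\Longrightarrow\quad g_i^\top(V-V')=0. \tag{4}
$$
Finally, every $S\in\mathbb F^{d\times d}$, symmetric or not, defines a *word*
$$
\mathcal W_S=\{(j,SP_j):j\in[K]\}\cap\Omega .
$$

**Lemma 1.** *If the graph has an $r$-clique, then $\ker B$ contains a $0/1$ vector with exactly one nonzero entry in each block.*

*Proof.* The vertices $w_1,\dots,w_r$ of the clique vanish in their first $r$ coordinates. They are therefore the first $r$ columns of a symmetric matrix $S$. Every $(j,SP_j)$ is then a label. For $i<j$, the labels $(i,SP_i)$ and $(j,SP_j)$ occur with opposite signs in the cell $(i,j,P_i^\top SP_j)$. So the indicator vector of $\mathcal W_S$ lies in $\ker B$. $\square$

### 3.2 Generic Points

We call $g_1,\dots,g_K$ *generic* if any $d$ of them are linearly independent and the following holds. For every $\mathcal L\subset\Omega$ with $|\mathcal L|\le\rho$, there is a set $I=I(\mathcal L)\subset[K]$ that omits at most $K/(8h)$ indices, contains no block of a label of $\mathcal L$, and has these properties.

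* **(G1)** For each $i\in I$, the cells $c(\lambda,i)$, $\lambda\in\mathcal L$, are distinct.
* **(G2)** For each label $\mu$ whose block is in $I$, the set $\mathcal N(\mu)\cap\mathcal L$ lies in a word.
* **(G3)** For each label $\mu$, there are at most $d$ indices $i\in I$ such that $\mu$ lies in $c(\lambda,i)$ for some $\lambda\in\mathcal L\setminus\{\mu\}$ in its own block.

Properties (G2) and (G3) concern all labels $\mu$, including those outside $\mathcal L$. This is what will control the many small entries of a vector.

**Lemma 2.** *The points are generic with probability at least $19/20$.*

*Proof.* Some $d$ of the points are dependent with probability at most $2K^d/p\le2p^{-5/6}$.

The set $\Omega$ does not depend on the points. Fix $\mathcal L$ with $|\mathcal L|\le\rho$, and let $J$ be the set of its blocks. Reveal $g_j$ for $j\in J$ first, and then the other points in increasing order. Let $\Pi$ consist of the pairs $(\pi,v)$ in which $\pi$ is a column of $P_j$ and $v$ is the corresponding column of $V$, for some $(j,V)\in\mathcal L$. Thus $|\Pi|\le3\rho$.

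Just before $g_i$ is revealed, where $i\notin J$, let $\mathcal Z_i$ be the set of nonzero vectors of the following three kinds.

1. Columns of $V-V'$, where $(j,V),(j,V')\in\mathcal L$.
2. Vectors $v-\sum_l a_lv_l$, where $(\pi,v)$ and the $(\pi_l,v_l)$ belong to $\Pi$, the $\pi_l$ are linearly independent, and $\pi=\sum_l a_l\pi_l$.
3. Columns of $Y-V$, where $(j,V),(j,V_1),\dots,(j,V_d)\in\mathcal L$, the points $g_{i_1},\dots,g_{i_d}$ are already revealed and linearly independent, and $Y$ is the unique matrix with $g_{i_l}^\top Y=g_{i_l}^\top V_l$ for all $l$.

We have
$$
|\mathcal Z_i|\le3\rho^2+(3\rho+1)^{d+1}+3K^d\rho^{d+1}\le K^{2d+1}.
$$
Call $i$ *bad* if $g_i^\top z=0$ for some $z\in\mathcal Z_i$. Given the points revealed earlier, this has probability at most $K^{2d+1}/p$. The probability that at least $16d\rho$ indices are bad is therefore at most
$$
(K^{2d+2}/p)^{16d\rho}\le p^{-8d\rho}.
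$$
There are at most $(|\Omega|+1)^\rho\le p^{3d\rho}$ sets $\mathcal L$. So with probability at least $19/20$, any $d$ points are independent and every $\mathcal L$ has fewer than $16d\rho$ bad indices. On this event, let $I$ consist of the indices outside $J$ that are not bad. It omits at most $17d\rho\le K/(8h)$ indices.

Property (G1) is automatic for labels in different blocks. For labels in the same block it follows from (4) and the vectors of the first kind.

For (G2), let $\mu=(i,[u,w,w'])$ with $i\in I$. By the first row of (3), every pair $(\pi,v)$ arising from $\mathcal N(\mu)\cap\mathcal L$ satisfies $u^\top\pi=g_i^\top v$. Among these pairs choose $(\pi_l,v_l)$ so that the $\pi_l$ form a basis of the span of the first components. Choose $S$ with $S\pi_l=v_l$. For any of the pairs, write $\pi=\sum a_l\pi_l$. Then $z=v-\sum a_lv_l=v-S\pi$ satisfies
$$
g_i^\top z=u^\top\Big(\pi-\sum a_l\pi_l\Big)=0.
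$$
Since $i$ is not bad, $z=0$. Thus $\mathcal N(\mu)\cap\mathcal L\subset\mathcal W_S$.

If (G3) fails for $\mu=(j,Y)$, there are $i_1<\dots<i_{d+1}$ in $I$ and labels $(j,V_l)\in\mathcal L$ with $V_l\ne Y$ and $g_{i_l}^\top(Y-V_l)=0$. A nonzero column of $Y-V_{d+1}$ is then a vector of the third kind that makes $i_{d+1}$ bad. This is a contradiction. $\square$

### 3.3 Two Counting Lemmas

From now on the points are generic. In particular, a nonzero vector is orthogonal to fewer than $d$ of them. For $x\in\mathbb R^\Omega$, let $\Phi(\lambda,i)$ be the sum of $|x_\mu|$ over the labels $\mu\ne\lambda$ in the cell $c(\lambda,i)$. Then
$$
|x_\lambda|\le|(Bx)_{c(\lambda,i)}|+\Phi(\lambda,i). \tag{5}
$$

Let $\lambda$ lie in block $j$, and let $x^{(j)}$ be the part of $x$ in that block, extended by zero. A label in another block lies in at most one of the cells $c(\lambda,i)$. By (4), any other label in block $j$ lies in fewer than $d$ of them. Summing (5) over $i\neq j$ gives
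$$
(K-1)|x_\lambda|\le\sqrt K\,\|Bx\|_2+\|x-x^{(j)}\|_1+d\,\|x^{(j)}\|_1. \tag{6}
$$

The next lemma extends this count to sets of labels. Define $Z_\mu(\mathcal L)=|\mathcal N(\mu)\cap\mathcal L|$ if this set lies in a word, and $Z_\mu(\mathcal L)=0$ otherwise.

**Lemma 3.** *If $\mathcal L'\subset\mathcal L$ and $|\mathcal L|\le\rho$, then*
$$
\sum_{\lambda\in\mathcal L'}\sum_{i\in I(\mathcal L)}\Phi(\lambda,i)\le d\|x\|_1+\sum_\mu|x_\mu|\,Z_\mu(\mathcal L').
$$

*Proof.* Count the pairs $(\lambda,i)$ to which a given $\mu$ contributes. By (G3) and (G1), at most $d$ of them have $\lambda$ in the block of $\mu$. In all other pairs, $i\in I(\mathcal L)$ is the block of $\mu$ and $\lambda\in\mathcal N(\mu)\cap\mathcal L'$. By (G2) there are at most $Z_\mu(\mathcal L')$ of these. $\square$

Call an index $i$ *exceptional* for $\lambda$ if $|(Bx)_{c(\lambda,i)}|>|x_\lambda|/2$. For every other $i$ apart from the block of $\lambda$, (5) gives $\Phi(\lambda,i)\ge|x_\lambda|/2$. Call $\lambda$ *regular* if it has at most $K/(4h)$ exceptional indices. When $Bx=0$, all labels are regular.

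The absence of a clique enters only through the following lemma.

**Lemma 4.** *If the graph has no $r$-clique, then for every $S\in\mathbb F^{d\times d}$,*
$$
\sum_{\lambda\in\mathcal W_S,\ \lambda\text{ regular}}|x_\lambda|\le\frac{8hd}{K}\|x\|_1 .
$$

*Proof.* There is a type $(t,t')$ with $(S^\top e_t,S^\top e_{t'})\notin E$, since otherwise the first $r$ rows of $S$ would form a clique. Sum $\Phi(\lambda,i)$ over the regular $\lambda\in\mathcal W_S$ and the indices $i$ of this type other than the block of $\lambda$. Each $\lambda$ has at least $K/h-1-K/(4h)\ge K/(2h)$ such indices that are not exceptional. The sum is therefore at least $\frac K{4h}\sum|x_\lambda|$.

It remains to show that each label $\mu$ contributes at most $2d$ times. The word has at most one label in the block of $\mu$. By (4), this accounts for fewer than $d$ contributions.

Any other contribution has $\mu=(i,[u,w,w'])$ with $i$ of type $(t,t')$, and comes from a neighbor $(j,SP_j)$. The first column of (3) gives
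$$
(w-S^\top e_t)^\top g_j=0,\qquad (w'-S^\top e_{t'})^\top g_j=0.
$$
Since $(w,w')\in E$, one of the two vectors in parentheses is nonzero. So fewer than $d$ values of $j$ are possible. $\square$

## 4 Complexity Analysis for the $\tau_q$-Model

In this section we rescale $k$ of the blocks. If there is no clique, a kernel vector of unit $\ell_1$ norm then has entries of size $O(1/k)$, and its $n^\delta$ largest entries together have mass only $O(r/k)$.

Let $1\le k\le K/d$ be an integer. Obtain $B_k$ from $B$ by multiplying the columns in blocks $1,\dots,k$ by $k/K$. Put $M=\lfloor\rho^{1/(d+1)}\rfloor$, so that $M\ge n^\delta$ for some $\delta=\delta(r)>0$.

**Proposition 2.** *The following statements hold.*

*(i) If the graph has an $r$-clique, then $\ker B_k$ contains a vector with $k$ entries equal to $K/k$, with $K-k$ entries equal to $1$, and with no other nonzero entries.*

*(ii) If the graph has no $r$-clique and the points are generic, then every $z\in\ker B_k$ satisfies*
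$$
\|z\|_\infty\le\frac2k\|z\|_1,\qquad \sigma_M(z)\le\frac{10r}{k}\|z\|_1. \tag{7}
$$

*Proof.* Item (i) follows from Lemma 1.

For item (ii), obtain $x\in\ker B$ from $z$ by multiplying the first $k$ blocks by $k/K$. Then $\|x\|_1\le\|z\|_1$. If $\lambda$ lies in a block $j\le k$, the right side of (6) is at most $\|z\|_1$, because $d\le K/k$. Hence $|z_\lambda|=(K/k)|x_\lambda|\le2\|z\|_1/k$. If $j>k$, then (6) gives $|z_\lambda|\le2d\|z\|_1/K\le2\|z\|_1/k$.

Now let $|\mathcal L|=M$. Since $|I(\mathcal L)|\ge K/2$, inequality (5) and Lemma 3 give
$$
\frac K2\sum_{\lambda\in\mathcal L}|x_\lambda|\le d\|x\|_1+\sum_\mu|x_\mu|Z_\mu(\mathcal L). \tag{8}
$$
Suppose that $\mu=(i,U)$ has $Z_\mu(\mathcal L)\ge d$. Choose $d$ of its neighbors in $\mathcal L$. They lie in a word $\mathcal W_S$, and hence in distinct blocks $j$. They determine $S$, since their first columns are the vectors $Sg_j$. The first column of (3) gives $U^\top g_j=P_i^\top Sg_j$ for these $d$ blocks. Thus $U=S^\top P_i$, that is, $\mu\in\mathcal W_{S^\top}$.

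At most $M^d$ matrices $S$ arise in this way, and always $Z_\mu(\mathcal L)\le M$. By Lemma 4,
$$
\sum_\mu|x_\mu|Z_\mu(\mathcal L)\le d\|x\|_1+M^{d+1}\frac{8hd}K\|x\|_1\le\Big(d+\frac1{32}\Big)\|x\|_1 .
$$
So (8) gives $\sigma_M(x)\le5d\|x\|_1/K$. Since $|z_\lambda|\le(K/k)|x_\lambda|$ for every $\lambda$, the second bound in (7) follows. $\square$

We can now show that Proposition 1 is optimal.

**Theorem 1.** *Assume the randomized ETH. There is a constant $c>0$, and for each $1<q<\infty$ a constant $c_q>0$, with the following property. For every sufficiently large integer $s$ and every $\alpha\ge2^{q'}$, no randomized algorithm running in time $O(N^{cs})$ distinguishes the cases*
$$
\bar\alpha_q\le\alpha\qquad\text{and}\qquad\bar\alpha_q>c_q\,\alpha\,(\alpha/s)^{1/(q-1)} .
$$
*The same holds for $\alpha_q^*$.*

*Proof.* Take $r=s$ and $k=\lfloor\alpha/2^{q'}\rfloor\ge\alpha/2^{q'+1}$. For large $\nu$ we have $k\le K/d$ and $M\ge k^{q'}$.

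If there is a clique, the vector $z$ in Proposition 2(i) has $\|z\|_1\le2K$ and $\|z\|_q\ge Kk^{-1/q'}$. Hence $\tau_q(z)\le2^{q'}k\le\alpha$.

Suppose that there is no clique and the points are generic. Let $z\in\ker B_k$ with $\|z\|_1=1$. All entries outside the $M$ largest have magnitude at most $1/M$. By (7),
$$
\|z\|_q^q\le\Big(\frac2k\Big)^{q-1}\frac{10s}k+M^{1-q}\le11s\,2^{q-1}k^{-q}.
$$
Therefore, for a suitable $c_q>0$,
$$
\tau_q(z)\ge\frac k2\Big(\frac k{11s}\Big)^{1/(q-1)}>c_q\,\alpha\,(\alpha/s)^{1/(q-1)}.
$$

This gives the required gap for $\alpha_q^*$. For $\bar\alpha_q$, append the equation $\sum_\lambda z_\lambda=2K-k$ to the system $B_kz=0$. The vector in Proposition 2(i) solves the new system, and every solution is a nonzero vector of $\ker B_k$. If the system is inconsistent, there is no clique and we answer directly.

The instances are built in time $O_r(\nu^5)$. Take $c=\gamma/5$ and $s\ge1/c$. By Lemma 2, an algorithm as in the statement would decide the $r$-clique problem with bounded error in time $O(\nu^{\gamma r})$. This contradicts (H). $\square$

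Two comments on Theorem 1 follow. First, for $\alpha\ge s$, Proposition 1 separates the two cases in time $N^{s+O(1)}$ once $c_q$ is replaced by $2C_q$. So the exponent $1/(q-1)$ and the dependence on $s$ are both exact. Second, the theorem applies to algorithms that output a feasible point, since such a point can be checked.

Proposition 2 also applies to basis pursuit. A matrix has the *null space property* of order $k$ if $\sigma_k(v)<\|v\|_1/2$ for every nonzero $v$ in its kernel. This holds exactly when $\ell_1$ minimization recovers all $k$-sparse vectors [11, Chapter 4]. It can be decided with $2^k\binom nk$ linear programs.

**Corollary 1.** *Assume the randomized ETH. For every sufficiently large $s$ there is $\delta>0$ such that no randomized algorithm running in time $O(N^{cs})$ distinguishes matrices that lack the null space property of order $21s$ from matrices that have it of order $\lfloor n^\delta\rfloor$.*

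*Proof.* Take $r=s$ and $k=21s$. In Proposition 2(i), the $k$ largest entries have mass $K$ out of $2K-k$. In Proposition 2(ii), $\sigma_M(z)\le\frac{10}{21}\|z\|_1$. Conclude from (H) as above. $\square$

## 5 Complexity Analysis for the $\tau_2$-Model with Few Measurements

The vectors in Proposition 2(i) are only effectively $k$-sparse, and $B_k$ has many rows. In this section we remove both features for $q=2$. We prove a robust inequality for $B$ itself and then compress its rows.

### 5.1 A Robust Inequality

The proof samples labels with probabilities proportional to $|x_\lambda|$. The expected $\ell_1$ mass of the sample is then proportional to $\|x\|_2^2$, while the sample is small enough for Lemma 3 to apply.

**Proposition 3.** *If the graph has no $r$-clique and the points are generic, then every $x\in\mathbb R^\Omega$ satisfies*
$$
\|x\|_2\le55r^2\,\frac{\|Bx\|_2}{\sqrt K}+512r^3\,\frac{\|x\|_1}K. \tag{9}
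$$

*Proof.* Let $x\neq0$, and put
$$
X=\|x\|_2,\qquad\eta=\|Bx\|_2/\sqrt K,\qquad\kappa=\|x\|_1/K,\qquad D=2\eta+512hd\kappa .
$$
By (6), $\|x\|_\infty\le2\eta+2d\kappa\le D$. Form a random set $\mathcal L$ by including each label independently with probability $\theta_\lambda=|x_\lambda|/D$. Let $\mathcal L'$ be the set of its regular labels, and let $\mathcal E$ be the event $|\mathcal L|\le\rho$.

Since $\sum\theta_\lambda\le\rho/2$, Markov's inequality gives $\mathbb P(|\mathcal L\setminus\{\lambda\}|\ge\rho)\le1/2$. By independence, $\mathbb P(\lambda\in\mathcal L,\ \mathcal E)\ge\theta_\lambda/2$. Hence
$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{\lambda\in\mathcal L}|x_\lambda|\Big]\ge\frac{X^2}{2D}. \tag{10}
$$

On $\mathcal E$, put $I=I(\mathcal L)$ and
$$
T=\sum_{\lambda\in\mathcal L}\sum_{i\in I}|(Bx)_{c(\lambda,i)}|.
$$
Put $T=0$ outside $\mathcal E$. A label of $\mathcal L$ that is not regular has at least $K/(8h)$ exceptional indices in $I$. A regular one has at least $K/2$ indices in $I$ that are not exceptional. Lemma 3 therefore gives, on $\mathcal E$,
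$$
\sum_{\lambda\in\mathcal L}|x_\lambda|\le\frac{16h}KT+\frac4K\Big(d\|x\|_1+\sum_\mu|x_\mu|Z_\mu(\mathcal L')\Big). \tag{11}
$$
We estimate the expectations of the two random terms.

*The neighbor counts.* Fix $\mu$. Examine the regular labels of $\mathcal N(\mu)$ one at a time, and stop when $d$ sampled labels have been found. If this never happens, $Z_\mu(\mathcal L')<d$. Otherwise at most one matrix $S$ has a word containing these $d$ labels. If there is none, $Z_\mu(\mathcal L')=0$. If there is one, $Z_\mu(\mathcal L')$ is at most $d$ plus the number of sampled labels among the unexamined regular labels of $\mathcal W_S$. By independence and Lemma 4, this number has conditional expectation at most $8hd\kappa/D\le1$. Thus
$$
\mathbb E\,Z_\mu(\mathcal L')\le d+1. \tag{12}
$$

*The residuals.* Fix $i\in[K]$. The labels outside block $i$ are partitioned into the classes $\Omega_c=\{\lambda:c(\lambda,i)=c\}$, where $c$ runs over the cells on pairs containing $i$. Let $\xi_c$ be the probability that $\Omega_c$ has exactly one sampled label, and $\zeta_c$ the probability that it has at least two.

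By (G1), the pair $(i,c)$ contributes to $T$ at most once. It can contribute only if $\Omega_c$ has exactly one sampled label and no other class has more than one. This event has probability
$$
y_{i,c}=\xi_c\prod_{c'\ne c}(1-\zeta_{c'}).
$$
Write $\omega(\mathcal S)=\mathbb P(\mathcal L\cap\Omega_c=\mathcal S)$. For $\lambda\ne\mu$ in $\Omega_c$, independence gives $\omega(\{\lambda\})\,\omega(\{\mu\})=\omega(\emptyset)\,\omega(\{\lambda,\mu\})$. Expanding the square of $\xi_c=\sum_\lambda\omega(\{\lambda\})$, we obtain
$$
\xi_c^2\le\sum_{\lambda\in\Omega_c}\theta_\lambda^2+2\zeta_c .
$$
Consequently,
$$
\sum_cy_{i,c}^2\le\frac{X^2}{D^2}+2\sum_c\zeta_c\prod_{c'\ne c}(1-\zeta_{c'})\le\frac{X^2}{D^2}+2,
$$
because the last sum is the probability that exactly one class has two or more sampled labels. Each cell occurs for two values of $i$. The Cauchy–Schwarz inequality now yields
$$
\mathbb E\,T\le\big(2\|Bx\|_2^2\big)^{1/2}\Big(K\Big(\frac{X^2}{D^2}+2\Big)\Big)^{1/2}\le K\eta\Big(\frac{\sqrt2X}D+2\Big). \tag{13}
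$$

Combining (10)–(13) gives
$$
X^2\le46h\eta X+64h\eta D+8(2d+1)\kappa D .
$$
If $X>D$, division by $X$ gives $X\le110h\eta+8(2d+1)\kappa$. Otherwise $X\le D$. In both cases $X\le110h\eta+512hd\kappa$. This implies (9), since $h\le r^2/2$ and $d=2r$. $\square$

### 5.2 The Approximation Threshold

To compress the rows, we use the matrix deviation inequality [17]. If $G$ has $m$ rows and independent uniform $\pm1$ entries, then for every bounded set $\mathcal T$,
$$
\mathbb E\sup_{y\in\mathcal T}\big|\|Gy\|_2-\sqrt m\,\|y\|_2\big|\le C\,\mathbb E\sup_{y\in\mathcal T}|\langle\mathbf g,y\rangle|, \tag{14}
$$
where $\mathbf g$ is a standard Gaussian vector.

**Theorem 2.** *Assume the randomized ETH, and let $f(k)=o(k^2)$. Consider inputs $k$, $A\in\mathbb Z^{m\times n}$ and $b\in\mathbb Z^m$ with $m\le k^2\log n+2$. No randomized polynomial-time algorithm distinguishes the following cases.*

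*(i) The system $Ax=b$ has a $0/1$ solution with exactly $k$ nonzero entries.*

*(ii) Every $x$ with $\|Ax-b\|_2\le1$ satisfies $\tau_2(x)>f(k)$.*

*Likewise, no such algorithm distinguishes matrices with a $0/1$ kernel vector having exactly $k$ nonzero entries from matrices with $\alpha_2^*>f(k)$.*

*Proof.* Let $G$ be a random sign matrix with $m_0=\lceil K^2\log n\rceil$ rows, and put $A_0=GB$ and $k=K$. Let $Ax=b$ be the system consisting of $A_0x=0$ and $\sum_\lambda x_\lambda=K$. If there is a clique, Lemma 1 supplies the required vector for both problems.

Suppose that there is no clique. The set $\mathcal T=\{Bx/\sqrt K:\|x\|_1\le1\}$ is the convex hull of $2n$ vectors of norm at most one. The right side of (14) is therefore at most $C\sqrt{\log n}$. By Markov's inequality, with probability at least $19/20$,
$$
\frac{\|Bx\|_2}{\sqrt K}\le\frac{\|A_0x\|_2}{\sqrt{m_0K}}+C\frac{\|x\|_1}K\qquad\text{for all }x.
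$$
By Lemma 2 and Proposition 3, with probability at least $9/10$,
$$
\|x\|_2\le55r^2\frac{\|A_0x\|_2}{\sqrt{m_0K}}+Cr^3\frac{\|x\|_1}K\qquad\text{for all }x.
$$
If $A_0x=0$, the first term vanishes. If $\|Ax-b\|_2\le1$, then $\|A_0x\|_2\le1$ and $\|x\|_1\ge K/2$, so the first term is absorbed by the second. In both cases, for $x\ne0$,
$$
\tau_2(x)\ge\frac{K^2}{Cr^6}. \tag{15}
$$

Given an algorithm with running time $O(N^a)$, $a\ge1$, fix a sufficiently large $r$ with $\gamma r\ge5a$. Since $K\to\infty$ with $\nu$, the bound (15) exceeds $f(K)$ for large $\nu$. The algorithm would then decide the $r$-clique problem in time $O_r(\nu^{5a})$, contrary to (H). $\square$

Case (ii) shows that the result also covers the noisy model of [14], whose constraint is $\|Ax-b\|_2\le\epsilon$, for $0\le\epsilon\le1$.

Finally we express the threshold in terms of the dimensions. For $m<n$, put
$$
\Delta=\max\Big\{1,\ \frac m{\log(en/m)}\Big\}.
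$$
The Garnaev–Gluskin lower bound for Gelfand widths ([12]; see [11, Chapter 10]) states that $\alpha_2^*\le C_0\Delta$ for every $m\times n$ matrix, where $C_0$ is absolute. An algorithm *approximates $\alpha$ within a factor $F$* if it outputs a number between $\alpha$ and $F\alpha$.

**Theorem 3.** *The following statements hold for both $\bar\alpha_2$ and $\alpha_2^*$.*

*(i) For every $\varepsilon>0$, a deterministic polynomial-time algorithm approximates the value within a factor $\max\{C,\varepsilon\sqrt\Delta\}$.*

*(ii) Under the randomized ETH, no randomized polynomial-time algorithm approximates it within a factor that is $o(\sqrt\Delta)$ as $\Delta\to\infty$, or within a factor $n^{o(1)}$.*

*Proof.* Item (i). Let $\alpha$ be the value in question. For a consistent system, $\bar\alpha_2\le\alpha_2^*$ by [14, Proposition 2]. So $\alpha\le C_0\Delta$ in both cases. Compute $x$ by Proposition 1, and output the smaller of $\tau_2(x)$ and a rational number in $[C_0\Delta,2C_0\Delta]$. The output is at least $\alpha$. If $\alpha\le s$, it is at most $C_2\alpha$. If $\alpha>s$, it is at most
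$$
\big(C_2\alpha^2/s\cdot2C_0\Delta\big)^{1/2}=\alpha\sqrt{2C_0C_2\Delta/s}.
$$
It suffices to take $s\ge2C_0C_2/\varepsilon^2$.

Item (ii). The matrices in the proof of Theorem 2 have $n\ge p^d\ge K^{6d^2}$. For large $\nu$ they therefore satisfy $3\le m\le\sqrt n$, which gives $K^2\le\Delta\le3K^2$. The optimal value is at most $K$ if there is a clique. Otherwise, with probability at least $9/10$, it is at least $K^2/(Cr^6)$ by (15).

For fixed $r$, the ratio $K/(Cr^6)$ of these bounds is at least a constant multiple of $\sqrt\Delta$ and at least a positive power of $n$. Either kind of approximation would separate the two cases for large $\nu$. Choosing $r$ as in Theorem 2 contradicts (H). $\square$

We note that Theorems 2 and 3 use less than (H). They only need that no single exponent $a$ allows the $r$-clique problem to be solved in randomized time $O_r(\nu^a)$ for all $r$. This is a nonuniform randomized form of $\mathrm{FPT}\ne\mathrm W[1]$.

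## 6 Conclusion

Under the randomized ETH, we have determined the trade-off between running time and accuracy for the $\tau_q$-model, for every $1<q<\infty$. Enumerating small supports and solving linear programs is optimal up to constants. For the $\tau_2$-model, no polynomial-time method can guarantee a subquadratic loss in sparsity, whether it is based on Dinkelbach's procedure, a convex relaxation or anything else. The same limit applies to estimating $\alpha_2^*$, the constant in the spherical section property. Better guarantees must therefore use additional structure of the sensing matrix.

Our hard instances have $n$ polynomial in $m$, with an exponent that grows with the exponent of the running time. We have not shown that the factor $\sqrt m$ is optimal when $n=O(m)$, and we have not obtained the sharp thresholds from $\mathrm P\ne\mathrm{NP}$ alone.
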